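# The optimal uniform order of convergence for strongly convex minimax problems with one correction evaluation per iteration

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; Second-order correction; Order of convergence; Lower bound

**Abstract.** To avoid the Maratos effect, the SQP algorithm of Zhu, Cai and Jian evaluates the functions, without derivatives, at one auxiliary point per iteration. We determine the highest R-order that a deterministic method can guarantee from such evaluations, uniformly over minimax problems in $R^n$ with any number of strongly convex functions whose Hessians are bounded and Lipschitz. With gradients at the iterates, this order is an explicit algebraic number $\omega_n$, where $\omega_1=1+1/\sqrt2$ and $\omega_2=3/2$. With Hessians as well, it is $7/4$ in every dimension. The lower bound allows unlimited memory and computation, and an explicit algorithm attains it.

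## 1. Introduction

This work concerns the minimax problem

$$\min_{x\in R^n}\ f(x)=\max_{j\in I}f_j(x),\qquad I=\{1,\dots,m\},\tag{1.1}$$

with smooth functions $f_j$.

In [1], Zhu, Cai and Jian compute an SQP direction $d^k$ from the values and gradients at $x^k$, and correct it using values at $x^k+d^k$. When the unit step is accepted, an iteration therefore costs one evaluation with derivatives and one without. They prove superlinear convergence under linear independence, strict complementarity, second-order sufficiency and a Dennis–Moré type condition on the matrices of the subproblems. No order is obtained. This raises the question of what order these two evaluations can guarantee.

The closest upper bound is due to Polak, Mayne and Higgins [2,3]. Their Newton method uses all the Hessians and has Q-order at least $3/2$ for strongly convex functions, even infinitely many of them. The same order is obtained for generalized minimax problems in [4], and global rates for regularized versions are given in [5]. For smooth minimization, lower bounds of size $\log\log(1/\varepsilon)$ appear in [6,7]. For smooth equations, the order is bounded in terms of the number of evaluations in [8,9]. These results do not determine the order for (1.1) with a correction evaluation.

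We answer the question for the *uniform* order. The error is measured in the worst case over problems with given dimension, strong convexity and smoothness constants, and with $m$ arbitrary. The optimal R-orders of deterministic methods are as follows.

| Evaluations per iteration | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
| Values and gradients | 1.366 | 1.297 | 1.254 | 1.223 | 1.201 |
| Values and gradients, then one evaluation of values | 1.707 | 3/2 | 1.428 | 1.380 | 1.324 |
| Values, gradients and Hessians, then one evaluation of values | 7/4 | 7/4 | 7/4 | 7/4 | 7/4 |

Thus the evaluation that [1] uses to make the step acceptable can also raise the order, and it improves the $3/2$ of [3,4] to $7/4$. With Hessians and $q\le n$ correction evaluations, the optimal order is $2-2^{-q-1}$. All these values come from one recurrence, (2.1), for which we prove matching upper and lower bounds.

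Several ingredients are classical. The resisting oracle is from [6], and the shift of a model by trial values is the second-order correction of [1,10]. Controlling the geometry of interpolation points is standard in secant and derivative-free methods [11,12]. The dimension count in Lemma 4.1 is the well-known exceptional case of quadrics in Hermite interpolation [13].

## 2. Description of the model and the algorithm

Fix $n\ge1$, $0<\mu<L$ and $M,R>0$. A *constant* is a positive number depending only on these data. We write $B(c,r)$ for a closed Euclidean ball. Let $\mathcal P$ be the class of problems (1.1), with any $m$, that satisfy the following two assumptions.

**H 2.1.** Each $f_j$ is twice continuously differentiable, and for all $x,y$,
$$\mu I_n\preceq\nabla^2f_j(x)\preceq LI_n,\qquad \|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le M\|x-y\|.$$

**H 2.2.** The solution $x^*$ satisfies $\|x^*\|\le R$.

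A *schedule* is a prescribed sequence $s_0,s_1,\ldots\in\{0,1,2\}$. Evaluation $l$ returns the derivatives of orders $0,\dots,s_l$ of all the $f_j$ at a point $z^l$. A *method* is any deterministic rule that chooses $z^l$ from $m$ and the earlier answers. Its output after $l$ evaluations may be taken as $z^l$, so the best guaranteed error is

$$E_l=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \|z^l-x^*\|.$$

**H 2.3.** $s_0\ge1$, each 1 is followed by at most one consecutive 0, and each 2 is followed by at most $n$ consecutive 0's.

We assume H 2.3 throughout. The unit-step iterations of [1] follow the schedule $1,0,1,0,\dots$, or $2,0,2,0,\dots$ if Hessians are used to form the subproblems.

Define
$$\nu(g)=\binom{n+2-g}{2}\quad(0\le g\le n),\qquad \nu(g)=0\quad(g>n),$$
and formally set $s_{-1}=2$. Call an interval of indices *complete* if it contains a 2, or if it contains $g$ ones and at least $\nu(g)$ zeros. For $l\ge-1$, let

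$$\alpha(l)=\max\{i\le l: s_i\ge1\},\qquad \beta(l)=\max\{i\le l:[i,l]\text{ is complete}\}.$$

Thus $\alpha(l)$ marks the latest gradient, and $\beta(l)$ marks how far back one must go for data that determine a quadratic. We omit the argument when it is $l$. Define

$$a_{-1}=1,\qquad 2a_{l+1}=a_l+a_{\alpha(l)}+a_{\beta(l)}\quad(l\ge-1).\tag{2.1}$$

**Lemma 2.1.** *The function $\beta$ is nondecreasing, and $l-3n\le\beta\le\alpha\le l$. With $\gamma=2^{-n-1}(2/3)^{3n}$,*
$$(1+\gamma)a_l\le a_{l+1}\le\tfrac32a_l.$$

**Proof.** An interval containing a complete interval is complete, so $\beta$ is nondecreasing. A run of zeros has length at most $n<\nu(0)$, so $\beta\le\alpha$. An interval of length $3n+1$ without a 2 starts with at most $n$ zeros and afterwards has no two consecutive zeros. It therefore contains at least $n+1$ ones and is complete. Together with $\beta\ge-1$, this gives $\beta\ge l-3n$.

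Assume the inequalities for $a$ hold at all smaller indices. Then $2a_{l+1}\le3a_l$. For the increment there are three cases.

- If $s_l\ge1$, then $a_{l+1}-a_l=a_\beta/2$.
- If $s_l=0$ and $s_\alpha=1$, then $\alpha=l-1$ and $a_{l+1}-a_l=a_{\beta(l)}/2-a_{\beta(l-1)}/4\ge a_\beta/4$.
- If $s_l=0$ and $s_\alpha=2$, then $\beta=\alpha$, $a_l=(2-2^{\alpha-l})a_\beta$ and $a_{l+1}-a_l=2^{\alpha-l-1}a_\beta$.

In each case $a_{l+1}-a_l\ge2^{-n-1}a_\beta\ge\gamma a_l$. ■

**Lemma 2.2.** *There are unit vectors $u^0,\dots,u^{3n}$ and constants $\sigma,\tau\in(0,1)$ with the following property. Let $G,Z\subset\{0,\dots,3n\}$ be disjoint, with $|Z|\ge\nu(|G|+1)$, and let each $d^i$ be within $\tau$ of $u^i$ or $-u^i$. Then every symmetric matrix $H$ satisfies*
$$\sum_{i\in G}\|Hd^i\|^2+\sum_{i\in Z}\big((d^i)^{\mathrm T}Hd^i\big)^2\ge\sigma^2\|H\|^2.$$

**Proof.** Fix $G$ and $Z$, and consider the linear map
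$$H\mapsto\big((Hu^i)_{i\in G},\ ((u^i)^{\mathrm T}Hu^i)_{i\in Z}\big).$$
It is injective if the vectors indexed by $G$ include the coordinate vectors $e_p$ with $p\le\min\{|G|,n\}$, and those indexed by $Z$ include the $\nu(|G|+1)$ vectors $e_p+e_{p'}$ with $|G|<p\le p'\le n$. So some maximal minor of the map is a nonzero polynomial in the $u^i$.

There are finitely many pairs $(G,Z)$. Hence some choice of nonzero vectors makes all these maps injective, and normalization preserves injectivity. Continuity now gives $\sigma$ and $\tau$. ■

Extend $u^i$ with period $3n+1$, and put

$$\Lambda=\frac2\tau,\quad \Gamma=2(\Lambda+1),\quad C_0=M\Gamma\Big(1+\frac{3\sqrt{3n}}\sigma\Big),\quad C_1=C_0\Gamma^2+M\Gamma^3,$$
$$\kappa=\frac\mu{4C_1},\qquad A=\frac{\ln\Gamma}\gamma,\qquad \rho=\kappa\exp\big(-A(3/2)^{3n}\big).$$

**Algorithm B.**

*Step 0. Initialization.* Let $k_0$ be the least positive integer with $(1-\mu/L)^{k_0/2}R\le\rho$. Set $l_0=(n+1)k_0$ and
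$$r_i=\kappa\exp(-Aa_i/a_{l_0})\qquad(i\ge l_0).$$
Set $c^0=0$.

*Step 1. Starting phase.* For $l=0,\dots,l_0-1$, evaluate at $z^l=c^l$. If $s_l=0$, set $c^{l+1}=c^l$. Otherwise let $c^{l+1}$ minimize
$$\Phi_l(y)=\max_{j\in I}\{f_j(c^l)+\nabla f_j(c^l)^{\mathrm T}(y-c^l)\}+\tfrac L2\|y-c^l\|^2.$$
After this phase, set $l=l_0$.

*Step 2. Evaluation.* Evaluate at $z^l=c^l+\Lambda r_lu^l$. If $l<l_0+3n$, set $c^{l+1}=c^l$, increase $l$ by one and repeat Step 2.

*Step 3. Computation of the matrices.* If $s_\beta=2$, set $H_j=\nabla^2f_j(z^\beta)$. Otherwise, for $\beta\le i\le l$ with $i\ne\alpha$, put
$$h_i=\Lambda r_{\min\{i,\alpha\}},\qquad d^i=(z^i-z^\alpha)/h_i.$$
Let $H_j$ be the symmetric least-squares solution of

$$\begin{aligned}Hd^i&=\big(\nabla f_j(z^i)-\nabla f_j(z^\alpha)\big)/h_i&&(s_i=1),\\ (d^i)^{\mathrm T}Hd^i&=2\big(f_j(z^i)-f_j(z^\alpha)-h_i\nabla f_j(z^\alpha)^{\mathrm T}d^i\big)/h_i^2&&(s_i=0).\end{aligned}\tag{2.2}$$

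*Step 4. Update.* Put
$$T_j(y)=\nabla f_j(z^\alpha)^{\mathrm T}(y-z^\alpha)+\tfrac12(y-z^\alpha)^{\mathrm T}H_j(y-z^\alpha),$$
$$Q_j(y)=f_j(z^l)+T_j(y)-T_j(z^l).$$
Let $c^{l+1}$ minimize $\max_jQ_j$ on $B(c^l,r_l)$. Increase $l$ by one and go to Step 2.

The purpose of Algorithm B is to show that the lower bound is attained. It uses the constants of the class, its subproblems are quadratically constrained, and it need not decrease $f$ at every step.

## 3. Global convergence and rate of the algorithm

In this section the problem is any member of $\mathcal P$. By (2.1) and Lemma 2.1,

$$r_{l+1}\le r_l/\Gamma\quad(l\ge l_0),\qquad r_lr_\alpha r_\beta=\kappa r_{l+1}^2\quad(l\ge l_0+3n).\tag{3.1}$$

**Lemma 3.1.** *For $l_0\le l\le l_0+3n$, we have $\|c^l-x^*\|\le r_l$.*

**Proof.** In Step 1, the function $\Phi_l$ is $L$-strongly convex and satisfies $f\le\Phi_l\le f+\frac{L-\mu}2\|\cdot-c^l\|^2$. Hence
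$$\tfrac L2\|c^{l+1}-x^*\|^2\le\Phi_l(x^*)-\Phi_l(c^{l+1})\le\tfrac{L-\mu}2\|c^l-x^*\|^2.$$
At least $k_0$ of the first $l_0$ evaluations include gradients, so $\|c^{l_0}-x^*\|\le\rho$. In the stated range $c^l=c^{l_0}$, and $\rho\le r_l$ by Lemma 2.1. ■

**Lemma 3.2.** *Let $l\ge l_0+3n$, and suppose that $\|c^i-x^*\|\le r_i$ for $l_0\le i\le l$. Then each $Q_j$ is convex, and*
$$|Q_j(y)-f_j(y)|\le C_1r_lr_\alpha r_\beta\qquad\text{for }y\in B(c^l,r_l).$$

**Proof.** We have $\beta\ge l_0$, and $\|z^i-x^*\|\le\Gamma r_i/2$ for $l_0\le i\le l$. We first show that

$$\|H_j-\nabla^2f_j(z^\alpha)\|\le C_0r_\beta.\tag{3.2}$$

If $s_\beta=2$, this follows from $\|z^\beta-z^\alpha\|\le\Gamma r_\beta$.

Otherwise $[\beta,l]$ contains no 2, so $s_\alpha=1$ and $l\le\alpha+1$. For $\beta\le i<\alpha$,
$$\|d^i-u^i\|=\frac{\|c^i-z^\alpha\|}{\Lambda r_i}\le\frac2\Lambda=\tau.$$
If $l=\alpha+1$, the same estimate gives $\|d^l+u^\alpha\|\le\tau$. The indices of these vectors $u^i$ are distinct modulo $3n+1$. If $[\beta,l]$ contains $g$ ones, then (2.2) consists of $g-1$ vector equations and at least $\nu(g)$ scalar equations. So Lemma 2.2 applies.

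By Taylor's formula and $\|d^i\|\le2$, the matrix $\nabla^2f_j(z^\alpha)$ satisfies each of these at most $3n$ equations with residual at most $3Mh_i\le3M\Lambda r_\beta$. Its distance from the least-squares solution is therefore at most $3\sqrt{3n}M\Lambda r_\beta/\sigma$. This proves (3.2). Since $C_0r_\beta\le C_0\kappa<\mu$, the matrix $H_j$ is positive definite.

The ball $B(x^*,\Gamma r_\alpha/2)$ contains $z^\alpha$, $z^l$ and $B(c^l,r_l)$. On this ball,
$$\|\nabla Q_j-\nabla f_j\|\le C_0\Gamma r_\alpha r_\beta+\tfrac M2\Gamma^2r_\alpha^2.$$
The result follows from $Q_j(z^l)=f_j(z^l)$, $\|y-z^l\|\le\Gamma r_l$ and $r_\alpha\le r_\beta$. ■

**Theorem 3.3.** *There are constants $c,C$ such that, for every schedule satisfying H 2.3 and every problem in $\mathcal P$, Algorithm B gives*
$$\|z^l-x^*\|\le C\exp(-ca_l)\qquad(l\ge0).$$

**Proof.** We show by induction that $\|c^l-x^*\|\le r_l$ for $l\ge l_0$. Lemma 3.1 starts the induction. For $l\ge l_0+3n$, the induction hypothesis makes $x^*$ feasible in Step 4. Strong convexity, Lemma 3.2 and (3.1) then give
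$$\tfrac\mu2\|c^{l+1}-x^*\|^2\le f(c^{l+1})-f(x^*)\le2C_1r_lr_\alpha r_\beta=\tfrac\mu2r_{l+1}^2.$$
Thus $\|z^l-x^*\|\le\Gamma r_l/2$ for $l\ge l_0$. For $l<l_0$ the error is at most $R$. Since $l_0$ is a constant and $a_{l_0}\le(3/2)^{l_0+1}$, the theorem follows. ■

When Hessians are available, one can also keep the monotonicity of [1] and obtain a Q-rate. The first step below is a cubically regularized step of the kind used in [5].

**Proposition 3.4.** *Assume H 2.1. Let $T_j$ be the second-order Taylor polynomial of $f_j$ at $x$. Set $y^0=x$, write $p_i=\|y^i-x\|$, and let $y^{i+1}$ minimize*
$$\Psi_i(y)=\max_j\{f_j(y^i)+T_j(y)-T_j(y^i)\}+\tfrac M6\big[(p_i+\|y-y^i\|)^3-p_i^3\big].$$
*Then $f(y^{i+1})\le f(y^i)$. If $\eta=18M/\mu$ and $\eta\|x-x^*\|\le1$, then*
$$\eta\|y^i-x^*\|\le(\eta\|x-x^*\|)^{2-2^{-i}}.$$

**Proof.** Integrating $\|\nabla(f_j-T_j)(z)\|\le\frac M2\|z-x\|^2$ from $y^i$ to $y$ gives
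$$f(y)\le\Psi_i(y)\le f(y)+\tfrac M3\big[(p_i+\|y-y^i\|)^3-p_i^3\big].$$
Hence $f(y^{i+1})\le\Psi_i(y^i)=f(y^i)$.

Put $t_i=\|y^i-x^*\|$, and assume the stated bound for $i$. Then $t_i\le t_0$ and $p_i+t_i\le3t_0$. Comparison with $y=x^*$ gives
$$\tfrac\mu2t_{i+1}^2\le Mt_i(p_i+t_i)^2\le9Mt_0^2t_i.$$
That is, $(\eta t_{i+1})^2\le(\eta t_0)^2(\eta t_i)$, which is the bound for $i+1$. ■

Taking $y^2$ as the next iterate gives a descent method of local Q-order at least $7/4$ with one correction evaluation.

## 4. The lower bound

We show that no method improves Theorem 3.3 beyond its constants. The hard problem consists of paraboloids indexed by the leaves of a tree. All but one are lowered near the solution, by perturbations that vanish on the data collected before they are revealed.

Let $\Pi$ be the space of polynomials of degree at most 2 on $R^n$, with the norms
$$\|P\|_{c,r}^2=P(c)^2+r^2\|\nabla P(c)\|^2+r^4\|\nabla^2P\|_F^2.$$
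A function is *invisible at evaluation $i$* if its derivatives of orders $0,\dots,s_i$ vanish at $z^i$. Let $\mathcal N(p,l)$ be the space of $P\in\Pi$ that are invisible at the evaluations $p+1,\dots,l$.

**Lemma 4.1.** *For any positions of the points $z^i$, we have $\dim\mathcal N(\beta(l),l)\ge1$. If $s_{l+1}=0$, then $\dim\mathcal N(\beta(l+1),l)\ge2$.*

**Proof.** Write $P(x)=\hat x^{\mathrm T}S\hat x$, where $\hat x=(x^{\mathrm T},1)^{\mathrm T}$ and $S$ is symmetric. If $S\hat z=0$, then $P$ and $\nabla P$ vanish at $z$. The symmetric matrices of order $n+1$ that annihilate $g$ given vectors form a space of dimension at least $\nu(g)$. Hence an interval consisting of $g$ ones and $t$ zeros leaves dimension at least $\nu(g)-t$.

The interval $[\beta(l)+1,l]$ is empty or incomplete, so for it $\nu(g)-t\ge1$. For the second claim, apply the same count to $[\beta(l+1)+1,l+1]$ and remove its last zero. ■

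The next lemma chooses the branch of the tree. Part (c) protects against the correction evaluation, wherever the method places it.

**Lemma 4.2.** *There are a set $V\subset B(0,1)$ of $8^n$ points and a constant $\delta\in(0,1/4]$ with the following property. For every $z\in R^n$, every $P\in\Pi$ with $\|P\|_{0,1}=1$, and every two-dimensional subspace $W\subset\Pi$, some $v\in V$ satisfies*

(a) *$\|v-z\|>\delta$;*

(b) *$|P|\ge\delta$ on $B(v,\delta)$;*

(c) *$S(v)^2+\|\nabla S(v)\|^2\ge\delta^2\|S\|_{0,1}^2$ for all $S\in W$.*

**Proof.** Let $V$ be a product grid with eight points per axis. No nonzero polynomial of degree at most 7 vanishes on $V$.

Let $S_1,S_2$ be a basis of $W$. Some component $w$ of $S_1\nabla S_2-S_2\nabla S_1$ is a nonzero polynomial, since otherwise $S_2/S_1$ would be locally constant. The nonzero polynomial $\|x-z\|^2P(x)w(x)$ has degree at most 7, so it is nonzero at some $v\in V$. At this point the three numbers
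$$\|v-z\|,\qquad|P(v)|,\qquad\min_{S\in W,\ \|S\|_{0,1}=1}\big(S(v)^2+\|\nabla S(v)\|^2\big)^{1/2}$$
are positive.

The maximum over $v\in V$ of the smallest of these numbers is continuous in $(z,P,W)$. By compactness it has a positive lower bound for $\|z\|\le2$. For $\|z\|>2$, condition (a) is automatic, and we use the point chosen for $z=0$. Finally, the polynomials $P$ are uniformly Lipschitz on $B(0,2)$, so (b) holds after decreasing $\delta$. ■

**Theorem 4.3.** *There is a constant $C$ with the following property. For every schedule satisfying H 2.3, every deterministic method and every $N\ge0$, there is a problem in $\mathcal P$ with $m=8^{n(N+1)}$ functions of class $C^\infty$ on which*
$$\|z^l-x^*\|\ge\exp(-Ca_l)\qquad(0\le l\le N).$$
*Exactly one function is active at $x^*$, so linear independence, strict complementarity and second-order sufficiency hold there.*

**Proof.** After scaling the function values, we may assume that $\mu+L=4$. In this proof the radii and centers are defined anew. Put
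$$r_l=K\exp(-A'a_l)\quad(l\ge-1),\qquad\text{so that}\qquad r_lr_\alpha r_\beta=Kr_{l+1}^2.$$
The constant $K$ is fixed in part 2, independently of $A'$. By Lemma 2.1, we can then take the constant $A'$ so large that

$$r_{l+1}\le\delta r_l/4,\qquad 2r_0\le R,\qquad Mr_{-1}\le(L-\mu)/2.\tag{4.1}$$

The functions are indexed by $v=(v_0,\dots,v_N)\in V^{N+1}$. Put $\theta(v)=\sum_{i=0}^Nr_iv_i$. We construct an index $v^*$ and smooth functions $b_l$, and set

$$f_{v^*}(x)=\|x-\theta(v^*)\|^2,\qquad f_v(x)=\|x-\theta(v)\|^2-b_{l(v)}(x)\quad(v\ne v^*),\tag{4.2}$$

where $l(v)$ is the first position at which $v$ and $v^*$ differ.

Write $c^l=\sum_{i=0}^{l-1}r_iv_i^*$ and $\|P\|_l=\|P\|_{c^l,r_l}$. For $l\ge-1$, let $U_l=B(c^{l+1},\delta r_l)$. By (4.1),

$$U_{l+1}\subset B(c^{l+1},2r_{l+1})\subset B(c^{l+1},\delta r_l/2)\subset U_l.\tag{4.3}$$

The construction will ensure that $z^l\notin U_l$, and that

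$$b_l\text{ is invisible at evaluations }0,\dots,l-1,\qquad b_l\ge17r_l^2\ \text{ on }B(c^l,2r_l).\tag{4.4}$$

Start with $b_0\equiv17r_0^2$. At stage $l$, the method has produced $z^l$, and $v^*_0,\dots,v^*_{l-1}$ and $b_0,\dots,b_l$ have been defined.

*1. Choice of $v_l^*$.* We first find $P_l\in\mathcal N(\beta,l)$ with

$$\|P_l\|_\alpha=1,\qquad\|P_l\|_l\ge\delta r_l/r_\alpha.\tag{4.5}$$

If $s_l\ge1$, then $\alpha=l$ and Lemma 4.1 provides $P_l$. If $s_l=0$, it suffices to have $\|P_l\|_\alpha=1$ and

$$P_l(c^l)^2+r_\alpha^2\|\nabla P_l(c^l)\|^2\ge\delta^2.\tag{4.6}$$

- If $s_\alpha=1$, then $l=\alpha+1$. The previous stage supplies a two-dimensional space $W_\alpha\subset\mathcal N(\beta,\alpha)$, as described below. Take a normalized $P_l\in W_\alpha$ vanishing at $z^l$. Lemma 4.2(c), applied at stage $\alpha$, gives (4.6).
- If $s_\alpha=2$, then $\beta=\alpha$ and $l-\alpha\le n$. Take a normalized affine $P_l$ vanishing at $z^{\alpha+1},\dots,z^l$. Since $\|c^l-c^\alpha\|\le2r_\alpha$, we have $1\le|P_l(c^l)|+3r_\alpha\|\nabla P_l\|$. The left side of (4.6) is therefore at least $1/10\ge\delta^2$.

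Next choose a two-dimensional space $W_l\subset\Pi$. If $s_{l+1}=0$, choose it inside $\mathcal N(\beta(l+1),l)$, which Lemma 4.1 permits. Apply Lemma 4.2, in the coordinates $x=c^l+r_l\xi$, to $z^l$, $P_l/\|P_l\|_l$ and $W_l$. Let $v_l^*$ be the resulting point. Then $z^l\notin U_l$, and after a change of sign if necessary,

$$P_l\ge\delta^2r_l/r_\alpha\quad\text{on }U_l.\tag{4.7}$$

*2. Definition of $b_{l+1}$.* Fix a $C^\infty$ function $\psi$ supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. Define
$$b_{l+1}(x)=\frac{17\,r_\beta r_\alpha^2}{K\delta^2}\,P_l(x)\,\psi\Big(\frac{x-c^{\beta+1}}{\delta r_\beta}\Big).$$
Its support lies in $U_\beta$. By (4.3), this ball contains no $z^i$ with $i\le\beta$. At the evaluations $\beta+1,\dots,l$, the factor $P_l$ is invisible. So $b_{l+1}$ is invisible at the evaluations $0,\dots,l$.

By (4.3), the ball $B(c^{l+1},2r_{l+1})$ lies in $U_l$, and the cutoff equals 1 on it. There (4.7) gives
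$$b_{l+1}\ge17r_\beta r_\alpha r_l/K=17r_{l+1}^2.$$
This proves (4.4) for $l+1$.

For $x\in U_\beta$ we have $\|x-c^\alpha\|\le2r_\beta$. Since $\|P_l\|_\alpha=1$ and $r_\alpha\le r_\beta$, it follows that
$$r_\alpha^2|P_l(x)|\le5r_\beta^2,\qquad r_\alpha^2\|\nabla P_l(x)\|\le3r_\beta,\qquad r_\alpha^2\|\nabla^2P_l\|\le1.$$
Leibniz's rule now gives, on all of $R^n$,

$$\|D^ib_{l+1}\|\le C_2r_\beta^{3-i}/K\qquad(0\le i\le3),\tag{4.8}$$

where $C_2$ depends only on $n$. Take $K=C_2/M$. Then (4.1) and (4.8) show that the functions (4.2) satisfy H 2.1.

*3. The answers.* If $v$ differs from $v^*$ in one of the positions $0,\dots,l$, then $f_v$ is already determined at stage $l$, and we return its data at $z^l$. For every other $v$ we return the data of $\|x-\theta(v)\|^2$. Such a $v$ will either equal $v^*$ or have $l(v)>l$. By (4.4), these answers agree with the final problem (4.2). Hence the method, run on that problem, generates exactly the points $z^0,\dots,z^N$.

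*4. The solution.* Let $v\ne v^*$ and $l=l(v)$. Both $\theta(v)$ and $\theta(v^*)$ lie in $B(c^l,2r_l)$, so
$$f_v(\theta(v^*))\le16r_l^2-17r_l^2<0=f_{v^*}(\theta(v^*)).$$
Since $f\ge f_{v^*}\ge0$, the solution is $x^*=\theta(v^*)$, and only $f_{v^*}$ is active there. Also $\|x^*\|\le2r_0\le R$, so H 2.2 holds.

Finally, $x^*\in B(c^{l+1},\delta r_l/2)$ and $z^l\notin U_l$. Therefore
$$\|z^l-x^*\|\ge\tfrac12\delta K\exp(-A'a_l).$$
Since $a_l\ge1$, this proves the theorem. ■

**Remark 4.4.** The construction can be continued indefinitely, with the compact index set $V^{\mathbb N}$. The map $\theta$ is continuous, and $l(v)$ is locally constant away from $v^*$. By (4.8), the functions $b_l$ and their first two derivatives tend uniformly to zero. So $f_v$, $\nabla f_v$ and $\nabla^2f_v$ are jointly continuous in $(v,x)$. For each method, this gives a single semi-infinite problem on which the lower bound holds for every $l$.

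## 5. The optimal order of convergence

Theorems 3.3 and 4.3 give, for every schedule satisfying H 2.3,

$$\exp(-Ca_l)\le E_l\le C\exp(-ca_l).\tag{5.1}$$

It remains to solve (2.1) when the schedule repeats a fixed block, which we call an iteration. Let $g$ be the least integer with $\nu(g)\le g+1$. Define $\omega_n$ as the root greater than 1 of

$$2\omega=\begin{cases}2+\frac32\omega^{1-g},&\nu(g)<g,\\[2pt] 1+\omega^{1-g}+2/(2-\omega^{-g}),&\nu(g)=g,\\[2pt] 1+(1+\frac12\omega^{-g})(1+\omega^{-g}),&\nu(g)=g+1.\end{cases}\tag{5.2}$$

The root exists and is unique, because the right side is nonincreasing on $[1,\infty)$ and exceeds 2 at $\omega=1$. In particular, $\omega_1=1+1/\sqrt2$ and $\omega_2=3/2$.

**Theorem 5.1.** *Let $\varepsilon_k$ be the smallest error that a deterministic method can guarantee on $\mathcal P$ after $k$ iterations. For each block below, there are constants $c,C$ such that*
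$$\exp(-C\omega^k)\le\varepsilon_k\le C\exp(-c\,\omega^k)\qquad(k\ge0),$$
*where*

(i) *for the block $(1,0)$, $\omega=\omega_n$;*

(ii) *for a 2 followed by $q\le n$ zeros, $\omega=2-2^{-q-1}$, which is $7/4$ for the block $(2,0)$;*

(iii) *for the block $(1)$, $\omega$ is the root greater than 1 of $\omega^n(\omega-1)=1/2$.*

*Hence, as $\varepsilon\to0$, the optimal number of iterations for error $\varepsilon$ is $\ln\ln(1/\varepsilon)/\ln\omega+O(1)$.*

**Proof.** The recurrence (2.1) has nonnegative coefficients and bounded delay. So two positive sequences that satisfy it for all large $l$ stay within constant factors of each other. By (5.1), it suffices to find a positive solution that is multiplied by $\omega$ in each iteration.

In (ii), $\alpha=\beta$ is the first index of the block, and (2.1) halves $2a_\beta-a_l$ at each of the $q+1$ evaluations. This gives the factor $2-2^{-q-1}$.

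In (iii), $\alpha=l$ and $\beta=l-n$ for $l\ge n$, so $a_l=\omega^l$ is a solution.

In (i), the numbers of ones and zeros in an interval differ by at most one. An interval with fewer than $g$ ones is incomplete, by the minimality of $g$. An interval with more than $g$ ones has at least $g\ge\nu(g+1)$ zeros and is complete. An interval with exactly $g$ ones is complete if and only if it has at least $\nu(g)$ zeros. Thus, for large $k$ and $p=2(k-g)$,

$$\big(\beta(2k),\beta(2k+1)\big)=\begin{cases}(p+2,\,p+2),&\nu(g)<g,\\(p+1,\,p+2),&\nu(g)=g,\\(p,\,p+1),&\nu(g)=g+1.\end{cases}$$

Also $\alpha(2k)=\alpha(2k+1)=2k$. Substituting $a_{2k}=\omega^k$ and $a_{2k+1}=\lambda\omega^k$ into (2.1) gives
$$2\lambda=2+\xi_0,\qquad2\omega=1+\lambda+\xi_1,$$
where $(\xi_0,\xi_1)$ is $(\omega^{1-g},\omega^{1-g})$, $(\lambda\omega^{-g},\omega^{1-g})$ or $(\omega^{-g},\lambda\omega^{-g})$ in the three cases. For $\omega>1$, the first equation determines a positive $\lambda$, and the second becomes (5.2). ■

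For fixed $n$, the problems that force this number of iterations have $m=(\ln(1/\varepsilon))^{O(1)}$ functions. Because $m$ grows with the accuracy, the theorem limits the order that can be guaranteed independently of $m$, and a higher asymptotic order on an individual finite problem is not excluded. Randomized methods and schedules outside H 2.3, such as repeated backtracking after a gradient evaluation, are not covered.
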